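\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{The $\sqrt d$ Barrier: Near-optimal Round Lower Bounds for\\
Data-parallel Convex Optimization via Low-rank Fork Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient quantization shortens the messages of data-parallel training, usually at the price of more communication rounds. The opposite trade is also tempting: long messages, such as Hessians or summaries of the data, might remove most of the rounds. We show that this is impossible in the worst case. Any randomized protocol that minimizes an average of convex Lipschitz functions of $d$ variables to accuracy $\epsilon$, with polynomially many bits per round, needs $d^{-o(1)}\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$ rounds. Local computation and the content of the messages are unrestricted. For two processors, and more generally for $d^{o(1)}$ processors, accelerated gradient descent and interior point methods match this bound up to a factor $d^{o(1)}$. We also show that linear programs with polynomially many constraints need $d^{1/2-\eta}$ rounds, or streaming passes, for every $\eta>0$. Thus the exponent $1/2$ in the iteration count of interior point methods is optimal among all algorithms in these models.
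\end{abstract}

\section{Introduction}\label{sec:intro}

In data-parallel training, $K$ processors each hold part of a dataset and cooperate to fit a model with $d$ parameters. They alternate between local computation and rounds of communication. Every round costs bandwidth, in proportion to the length of the messages, and latency, however short the messages are.

Quantization addresses the first cost. QSGD \citep{QSGD} and NUQSGD \citep{NUQSGD} send an unbiased low-precision gradient. Their guarantees describe a trade-off, in which more bits per round give a smaller variance and hence fewer rounds. Compressed second-order methods go further in the same direction and spend bits on curvature \citep{Islamov,Alimisis}. For quadratic objectives this trade-off ends in a single round, since a processor can send its entire Hessian.

Where does the trade-off end for general convex objectives? Suppose that the processors may send $d^{10}$ bits per round and may compute anything they like from their data. The best known methods then use $O(1/\epsilon)$ rounds, by smoothing and acceleration, or about $\sqrt d\log(1/\epsilon)$ rounds, by following a central path. Lower bounds for gradient oracles do not decide whether one can do better. A processor knows its whole function, and its messages need not resemble gradients.

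In this work, we show that these two methods are optimal up to a factor $d^{o(1)}$. The bound holds for every randomized protocol, already with two processors. A version of it holds for explicit linear programs with small integer coefficients.

The proof embeds pointer chasing, a problem known to need $k$ rounds on chains of length $k$, into a convex problem. The difficulty is the dimension. The pointer tables must be too large to transmit, so the number of possible pointers far exceeds $d$, and pointers can only be represented by nearly orthogonal vectors. If the resulting errors are to be harmless over $k$ steps, each must be about $1/k$. This costs $k^2$ coordinates per step and $k^3$ in total, and gives only $d^{1/3}$ rounds. We organize the steps in a tree and switch subtrees off with hash functions, so that only $k^{o(1)}$ of the errors remain uncompensated. The dimension then falls to $k^{2+o(1)}$.

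\subsection{Summary of Contributions}
\begin{itemize}
\item We construct vectors in dimension $k^{2+o(1)}$ whose inner products certify, with one-sided error, where two sequences of length $k$ part (Theorem~\ref{thm:fork}).
\item We prove that distributed convex optimization needs $d^{-o(1)}\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$ rounds, even with $\exp(d^{o(1)})$ bits per round (Theorem~\ref{thm:convex}). This determines the round complexity for $K\le d^{o(1)}$ up to a factor $d^{o(1)}$ (Corollary~\ref{cor:tight}).
\item We prove that approximate linear programming needs $d^{1/2-\eta}$ rounds at any polynomial bandwidth, and $d^{1/2-\eta}$ passes in any polynomial space (Theorem~\ref{thm:lp}).
\end{itemize}

\subsection{Related Work}
\citet{TL} initiated the study of the communication complexity of convex optimization. \citet{KA} and \citet{VWW} proved lower bounds on the total number of bits. These bounds are polynomial in $d$, so they do not limit the number of rounds once messages are long.

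\citet{AS} proved an $\Omega(1/\epsilon)$ round lower bound in high dimension under a structural assumption on the iterates, as well as an unrestricted bound for one round. \citet{Scaman} gave optimal nonsmooth methods in a black-box model, and \citet{HHY} treated linear-span methods with unbiased compression. For parallel queries to a first-order oracle, \citet{Nem} proved a lower bound of about $d^{1/3}$ rounds, which \citet{BJLLS} improved to about $\sqrt d$. Their hard functions hide directions from an oracle algorithm. A processor that holds such a function can simply read those directions off.

For linear programs with many constraints, the method of \citet{LS} takes $\tilde O(\sqrt d\log(1/\epsilon))$ iterations, where $\tilde O$ hides logarithmic factors. \citet{Ghadiri} adapted this approach to the coordinator model, and \citet{Liu} obtained $\tilde O(\sqrt d\log(1/\epsilon))$ passes with $\tilde O(d^2)$ space in the streaming model. The lower bounds of \citet{CC} and \citet{AKZ} concern exact solutions in the plane and give at most logarithmically many passes. \citet{ACK} proved polynomial pass lower bounds for weighted graph problems in subquadratic space. We are not aware of an earlier bound approaching $\sqrt d$ that allows arbitrary polynomial space or bandwidth.

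Our proof uses several classical ideas. The hardness of pointer chasing is due to \citet{NW}; see also \citet{Yeh}. Locating a point where two paths part is the fork game of \citet{GS}, which builds on \citet{KW}. The passage between low-rank matrices and linear programs goes back to \citet{Yan}, and the use of Reed--Solomon codes to obtain nearly disjoint sets to \citet{KS}. The new ingredient is the certificate of Section~\ref{sec:fork}.

\section{Preliminaries: Data-parallel Protocols and Pointer Chasing}\label{sec:prelim}

Let $\Omega$ be the Euclidean unit ball of $\R^d$. Processor $i\in\{1,\dots,K\}$ holds a convex $1$-Lipschitz function $f_i:\R^d\to\R$, and the objective is $f=\frac1K\sum_i f_i$. Throughout, $K,d\ge2$, $0<\epsilon\le1/2$, and logarithms are in base two.

A \textbf{protocol} with $T$ rounds and \textbf{bandwidth} $b\ge2$ proceeds as follows. In each round, all processors simultaneously broadcast binary strings of prescribed lengths, with total length at most $b$. A message is an arbitrary function of the sender's input, the earlier messages, and shared randomness. The output is a function of the transcript and the randomness. The protocol is \textbf{$\epsilon$-accurate} if, on every input, its output $\hat w\in\Omega$ satisfies $f(\hat w)-\min_\Omega f\le\epsilon$ with probability at least $2/3$. A guarantee of $\epsilon/3$ in expectation suffices, by Markov's inequality.

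This model includes data-parallel SGD with any encoder, any number of local steps, momentum, and error feedback. The following upper bounds come from standard methods. Appendix~\ref{app:upper} accounts for the precision of the messages.

\begin{proposition}[Upper bounds]\label{prop:upper}
With bandwidth $O(Kd^2\log(Kd/\epsilon))$, there are $\epsilon$-accurate protocols with $O(1/\epsilon)$ rounds and with $O(\sqrt{Kd}\log(Kd/\epsilon))$ rounds.
\end{proposition}

A \textbf{pointer} is an element of $\Sigma=\{0,1\}^\lambda$, where $\lambda\ge2$. We write $\zero=0\cdots00$ and $\one=0\cdots01$. A \textbf{path} of length $k$ is a sequence $p=(p_0,\dots,p_k)$ of pointers.

In \textbf{pointer chasing} of even length $k$, the tables $\pi_1,\dots,\pi_{k-1}:\Sigma\to\Sigma$ and $\pi_k:\Sigma\to\{\zero,\one\}$ are independent and uniformly random. Alice holds the odd tables and Bob the even ones. The \textbf{true path} is given by $p_0=\zero$ and $p_t=\pi_t(p_{t-1})$, and the goal is to output $p_k$. We use the following form of the bound of \citet{NW}, proved for completeness in Appendix~\ref{app:pc}.

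\begin{lemma}[Pointer chasing]\label{lem:pc}
A protocol with at most $k-1$ rounds and $N$ bits in total outputs $p_k$ with probability at most $1/2+k\sqrt{(N+k\lambda)/2^\lambda}$.
\end{lemma}

\section{Low-rank Fork Certificates}\label{sec:fork}

An index $t$ is a \textbf{fork} of two paths $p,q$ if $p_{t-1}=q_{t-1}$ and $p_t\ne q_t$. Paths with the same start and different ends must have a fork. Paths that both obey the table $\pi_t$ cannot fork at $t$. Our goal is to express these two facts by linear inequalities in few variables.

We fix an integer $s\ge1$ and a power of two $m\ge2$, and set
\[
\kappa=(s+1)\lambda,\qquad \theta=\kappa(3\kappa\lambda)^s .
\]
Let $P$ be the power of two with $8sm\lambda\theta\le P<16sm\lambda\theta$. Note that $\kappa^2\le P\le m(s\lambda)^{O(s)}$.

\subsection{Construction}\label{sec:construction}

Consider paths of length $m^h$, where $0\le h\le s$. We arrange intervals in a complete $m$-ary tree of height $h$. The root is $[0,m^h]$. An internal node $v=[v^-,v^+]$ is divided into $m$ equal children $v0,\dots,v(m-1)$, from left to right. We identify the leaf $[t-1,t]$ with the index $t$.

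The \textbf{label} $\sigma_v(p)$ is the concatenation of the pointers $p_{u^-}$ over all nodes $u$ from the root down to $v$, both included. Its length depends only on $v$ and is at most $\kappa$. Given $p$ and $q$, we call $v$ \textbf{matched} if $\sigma_v(p)=\sigma_v(q)$. Thus a node other than the root is matched exactly when its parent is matched and $p,q$ agree at its left endpoint.

We read a label as the list of coefficients of a polynomial over $\F_2$ of degree less than $\kappa$. It can be evaluated in the fields $\F_m=\{z_0,\dots,z_{m-1}\}$ and $\F_P$. If $v$ is unmatched, its two polynomials agree at fewer than $\kappa$ points of either field.

\begin{definition}\label{def:kernels}
For paths $p,q$, set $G_{\mathrm{root}}=1$ and define
\begin{align*}
A_v&=G_v\cdot\Ham(p_{v^+},q_{v^+}), &
G_{vj}&=A_v\cdot\ind{\sigma_v(p)(z_j)=\sigma_v(q)(z_j)},\\
E_v&=\big|\{z\in\F_P:\sigma_v(p)(z)=\sigma_v(q)(z)\}\big|, &
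R_v&=G_vE_v,\qquad S_v=A_vE_v,
\end{align*}
where $\Ham$ is the Hamming distance and $\mathbb I$ is the indicator function.
\end{definition}

The quantity $A_v$ measures how active $v$ is in a search for a fork. It vanishes when the paths agree at the right endpoint of $v$. The quantity $E_v$ is an approximate equality test: it equals $P$ if $v$ is matched and lies in $[0,\kappa]$ otherwise. The essential point is that each child is gated by its own hash of the \emph{parent's} label. An unmatched node therefore activates at most $\kappa$ of its $m$ children, whatever the paths do inside it.

\begin{lemma}[Rank]\label{lem:rank}
For every $v$, each of $G_v,A_v,R_v,S_v$ is the inner product of a $0/1$ vector depending only on $p$ and a $0/1$ vector depending only on $q$. These vectors have dimension at most $(2\lambda)^{s+1}m^hP^2$. They have at most $\lambda^{s+1}$ ones in the case of $G_v,A_v$, and at most $\lambda^{s+1}P$ ones in the case of $R_v,S_v$.
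\end{lemma}
\begin{proof}
We have $\Ham(a,a')=\ip{(a,\bar a)}{(\bar a',a')}$, where the bar denotes bitwise complement. These vectors have dimension $2\lambda$ and $\lambda$ ones. Equality of two elements of $\F_m$ is an inner product of standard basis vectors of $\R^m$. Finally, $E_v$ is the inner product of the indicator vectors of the graphs of two polynomials in $\F_P^2$, each with $P$ ones. Each of the four quantities is a product of at most $h+1$ Hamming distances, at most $h$ equality tests, and at most one $E_v$. Take tensor products.
\end{proof}

\subsection{Local Inequalities}

\begin{lemma}\label{lem:local}
For all paths $p,q$, every internal node $v$, and $0\le j<m$, with the convention $R_{vm}=0$,
\begin{align}
S_v&\le R_{v0}+\kappa A_v, \label{I1}\\
R_{vj}&\le S_{vj}+R_{v(j+1)}+\kappa G_{vj}, \label{I2}\\
A_{vj}&\le\lambda G_{vj}, \label{I3}\\
\textstyle\sum_{i=0}^{m-1}G_{vi}&\le\kappa A_v+(m/P)S_v. \label{I4}
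\end{align}
Moreover, if the leaf $t$ is not a fork of $p,q$, then
\begin{equation}
S_t\le\kappa A_t. \label{I5}
\end{equation}
\end{lemma}
\begin{proof}
All the quantities are nonnegative. If $v$ is matched, then $G_{vi}=A_v$ for every $i$.

\eqref{I1}: If $v$ is unmatched, then $S_v\le\kappa A_v$. If $v$ is matched, then so is $v0$, which has the same left endpoint, and $R_{v0}=PA_v=S_v$.

\eqref{I2}: If $vj$ is unmatched or $G_{vj}=0$, then $R_{vj}\le\kappa G_{vj}$. Otherwise $v$ is matched and $A_v>0$, so the paths differ at $v^+$. If they differ at the right endpoint of $vj$, then $S_{vj}\ge R_{vj}$. If they agree there, then $j<m-1$ and $v(j+1)$ is matched, so $R_{v(j+1)}=PA_v=R_{vj}$.

\eqref{I3}: A Hamming distance is at most $\lambda$.

\eqref{I4}: If $v$ is unmatched, at most $\kappa$ of the hashes agree, so the left side is at most $\kappa A_v$. If $v$ is matched, the left side is $mA_v=(m/P)S_v$.

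\eqref{I5}: This is clear if $t$ is unmatched. If $t$ is matched, then $p_{t-1}=q_{t-1}$. Since $t$ is not a fork, $p_t=q_t$, and so $A_t=S_t=0$.
\end{proof}

The next lemma adds up these inequalities. It applies to arbitrary real numbers, which need not come from paths.

\begin{lemma}\label{lem:sum}
There are $\alpha_h\in[1/2,1]$ and $\theta_h\in[0,\theta]$, for $0\le h\le s$, with the following property. If real numbers $G_v,A_v,R_v,S_v$ on the tree of height $h$ violate each of \eqref{I1}--\eqref{I4} by at most $\xi\ge0$, then
\[
\sum_{t=1}^{m^h}(S_t-\kappa A_t)\ \ge\ \alpha_hS_{\mathrm{root}}-\theta_hA_{\mathrm{root}}-6m^h\theta\xi .
\]
\end{lemma}
\begin{proof}
Let $\alpha_0=1$ and $\theta_0=\kappa$. For $0\le i<s$, put
\[
\mu_i=\kappa\alpha_i+\lambda\theta_i,\qquad
\alpha_{i+1}=\alpha_i-\mu_im/P,\qquad
\theta_{i+1}=\kappa(\alpha_i+\mu_i).
\]
We claim that $0\le\theta_i\le\kappa(3\kappa\lambda)^i$ and $1-i/(8s)\le\alpha_i\le1$. If this holds for $i$, then $\alpha_i+\mu_i\le(3\kappa\lambda)^{i+1}$, which gives the bound on $\theta_{i+1}$. Also $0\le\mu_i\le\theta_{i+1}\le\theta$, so $\mu_im/P\le1/(8s)$. The claim follows by induction.

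Let $v$ have height $i+1$. Adding \eqref{I1} and the $m$ inequalities \eqref{I2} cancels the terms $R_{vj}$ and gives
\[
\sum_jS_{vj}\ge S_v-\kappa A_v-\kappa\sum_jG_{vj}-(m+1)\xi .
\]
Using \eqref{I3} and then \eqref{I4},
\begin{align*}
\sum_j(\alpha_iS_{vj}-\theta_iA_{vj})
&\ge\alpha_iS_v-\kappa\alpha_iA_v-\mu_i\sum_jG_{vj}-(2m+1)\theta\xi\\
&\ge\alpha_{i+1}S_v-\theta_{i+1}A_v-(2m+2)\theta\xi .
\end{align*}
Sum this over the $(m^h-1)/(m-1)$ internal nodes, and use $(2m+2)/(m-1)\le6$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:guarantees}

We first record the properties of the certificate and then state the lower bounds that follow from it. Theorems~\ref{thm:convex} and~\ref{thm:lp} are proved in Appendices~\ref{app:convex} and~\ref{app:lp}.

\begin{theorem}[Fork certificates]\label{thm:fork}
For $0\le h\le s$ and $1\le t\le m^h$, there are maps $x_t,y_t$ from paths of length $m^h$ to vectors of dimension at most $2(2\lambda)^{s+1}m^hP^2$ and squared norm at most $2\lambda^{s+1}P$, such that $N_t=\ip{x_t(p)}{y_t(q)}$ satisfies the following for all $p,q$.
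\begin{enumerate}
\item[(a)] If $t$ is not a fork, then $N_t\le0$.
\item[(b)] If $p,q$ have the same end, then $N_t=0$ for all $t$.
\item[(c)] If $p,q$ have the same start and different ends, then $\sum_tN_t\ge P/4$.
\item[(d)] In all cases, $\sum_tN_t\ge-\lambda\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N_t=S_t-\kappa A_t$. Concatenate the vectors that Lemma~\ref{lem:rank} gives for $S_t$ and $A_t$, placing the factor $-\kappa$ on the side of $q$. The norm bound follows from $\kappa^2\le P$. Part (a) is \eqref{I5}. In case (b), $A_{\mathrm{root}}=0$, so every $A_v$ vanishes. For (c) and (d), Lemmas~\ref{lem:local} and~\ref{lem:sum} give
\[
\sum_tN_t\ge A_{\mathrm{root}}(\alpha_hE_{\mathrm{root}}-\theta_h).
\]
We always have $0\le A_{\mathrm{root}}\le\lambda$, which proves (d). In case (c), $A_{\mathrm{root}}\ge1$ and $E_{\mathrm{root}}=P$, so the right side is at least $P/2-\theta\ge P/4$.
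\end{proof}

For paths of length $k=m^s$, the total dimension over all $t$ is at most $k^{2+2/s}(s\lambda)^{O(s)}$. In the statements below, $C_0$ and $C$ are sufficiently large absolute constants.

\begin{theorem}[Round lower bound for convex optimization]\label{thm:convex}
Let $\lambda=\lceil C_0\log(bd\log(1/\epsilon))\rceil$, and let $s\ge1$ be an integer with $(s\lambda)^{Cs}\le d$. For every $K\ge2$, every $\epsilon$-accurate protocol with bandwidth $b$ and $T$ rounds satisfies
\[
T+1\ \ge\ (s\lambda)^{-Cs}\,\min\Big\{\frac1\epsilon,\ d^{\frac12-\frac1{2s+2}}\log\frac1\epsilon\Big\}.
\]
\end{theorem}

\begin{corollary}[Round complexity]\label{cor:tight}
Suppose that $b$ and $\log(1/\epsilon)$ are at most $\exp(d^{o(1)})$ as $d\to\infty$. Let $T^*$ be the least number of rounds of an $\epsilon$-accurate protocol with bandwidth $b$. Then
\[
T^*+1\ \ge\ d^{-o(1)}\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}.
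\]
If $K\le d^{o(1)}$ and $b$ is at least the bandwidth of Proposition~\ref{prop:upper}, then this is tight up to a factor $d^{o(1)}$.
\end{corollary}
\begin{proof}
We have $\log d\le\lambda\le d^{o(1)}$. Take $s=\lfloor\sqrt{\log d/\log\lambda}\rfloor$. Then $(s\lambda)^{Cs}$ and $d^{1/(2s+2)}$ are both $\exp(O(\sqrt{\log d\log\lambda}))=d^{o(1)}$. Apply Theorem~\ref{thm:convex} and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Linear Programs and Streaming}

The hard functions in Theorem~\ref{thm:convex} have exponentially many affine pieces. However, each inequality of Lemma~\ref{lem:local} involves only $O(s)$ pointers. This yields hard datasets of polynomial size when $s$ is constant.

In \textbf{gap feasibility}, the input is a list of $n$ linear inequalities in $d$ variables, divided among the processors. All coefficients and right-hand sides are integers of absolute value at most $d$. The goal is to distinguish, with probability at least $2/3$, between two cases: some $w\in\{0,1\}^d$ satisfies all the inequalities, or every $w\in\R^d$ violates one of them by more than $1/d$.

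\begin{theorem}[Round and pass lower bound for linear programs]\label{thm:lp}
Let $\lambda=\lceil C_0\log(bd)\rceil$, and let $s\ge1$ be an integer with $(s\lambda)^{Cs}\le d$. Gap feasibility with $n\le(bd)^{Cs}$ requires at least
\[
(s\lambda)^{-Cs}\,d^{\frac12-\frac1{2s+2}}
\]
rounds at bandwidth $b$, already for two processors. The same bound holds for the number of passes of any randomized streaming algorithm with $b$ bits of memory.
\end{theorem}

In particular, for all $c,\eta>0$ there is $c'$ such that, for large $d$, linear programs with $d^{c'}$ constraints need $d^{1/2-\eta}$ passes in space $d^c$. The exponent of $d$ in the pass bound of \citet{Liu} is therefore optimal. The theorem also covers every iterative method that keeps $d^c$ bits of state and scans the constraints a polylogarithmic number of times per iteration, whether or not it follows a central path.

The same bound applies to linear classification. Replace each inequality $\ip aw\le\beta$ by $\ip aw<(\beta+\frac1{2d})\tau$, with a new variable $\tau$, and add the inequality $\tau>0$. These are the conditions for $(w,\tau)$ to classify $n+1$ examples correctly. In the first case of gap feasibility the examples are separable with margin $d^{-O(1)}$, and in the second they are not separable.

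\subsection{First-order vs Higher-order Communication}

Smoothness and strong convexity do not remove the lower bound.

\begin{corollary}[Smooth strongly convex objectives]\label{cor:smooth}
Let $\epsilon\le1/4$. Theorem~\ref{thm:convex}, with $2\epsilon$ in place of $\epsilon$ in the bound, holds for protocols that are $\epsilon$-accurate whenever every $f_i$ is $\epsilon$-strongly convex and $(\epsilon+1/\epsilon)$-smooth.
\end{corollary}
\begin{proof}
Given a convex $1$-Lipschitz $f_i$, processor $i$ forms the Moreau envelope
\begin{equation}\label{moreau}
f_i^\epsilon(w)=\min_u\big\{f_i(u)+\|u-w\|^2/(2\epsilon)\big\}.
\end{equation}
It is convex and $(1/\epsilon)$-smooth, and $f_i-\epsilon/2\le f_i^\epsilon\le f_i$. Run the protocol on $f_i^\epsilon+\frac\epsilon2\|\cdot\|^2$. On $\Omega$, this function is within $\epsilon/2$ of $f_i$, so the output is $2\epsilon$-accurate for $f$.
\end{proof}

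The condition number here is $\chi=1+1/\epsilon^2$. Hence, for $\chi\le d$, every protocol with polynomial bandwidth needs $\sqrt\chi\,d^{-o(1)}$ rounds. Accelerated gradient descent already uses $\tilde O(\sqrt\chi)$ rounds, with one gradient per processor per round. In this range, sending Hessians or any other polynomial-size summary saves at most a factor $d^{o(1)}$ in the worst case.

\section{Conclusions}

We have studied how far bandwidth can be exchanged for rounds in data-parallel convex optimization. With few processors and sufficiently large polynomial bandwidth, the number of rounds is $\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$ up to a factor $d^{o(1)}$. For linear programming, the exponent $1/2$ is optimal for both rounds and passes.

The results have three limitations. First, the loss $d^{o(1)}$ is larger than polylogarithmic. Second, the lower bound holds for all $K$, but for general convex functions our upper bound carries a factor $\sqrt K$. Third, the hard instances divide the data adversarially, whereas the analysis of NUQSGD gives every processor unbiased gradients of the global objective. It remains open whether the same number of rounds is needed when the data are divided at random.

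```

The block above was cut off inside the bibliography. Delete its last two lines (`\b# placeholder` and `\end{thebibliography}`) and continue with the following.

```latex
\bibitem[Vempala et~al.(2020)]{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020. arXiv:1906.05832.
\bibitem[Yannakakis(1991)]{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.
\bibitem[Yehudayoff(2020)]{Yeh} A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:convex} (Round Lower Bound for Convex Optimization)}\label{app:convex}

Write $L=\log(1/\epsilon)\ge1$ and $H=d^{s/(2s+2)}$. We call a power of two $m\ge2$ \textbf{admissible} if, with $k=m^s$,
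\begin{equation}\label{adm}
10k^2(2\lambda)^{s+1}P^2\le d .
\end{equation}
The left side is at most $\Gamma m^{2s+2}$, where $\Gamma=(s\lambda)^{C_1s}$ and $C_1$ is an absolute constant. Let $m_*$ be the largest power of two with $\Gamma m_*^{2s+2}\le d$. If $C\ge C_1+4$, then $m_*\ge2$. Every power of two in $[2,m_*]$ is admissible, and
\begin{equation}\label{kstar}
k_*:=m_*^s\ \ge\ H/(2^s\Gamma).
\end{equation}
Vectors of dimension less than $d$ are padded with zeros.

\subsection*{Reduction from pointer chasing}

A \textbf{$\gamma$-gap instance of length $k$} assigns a function $F_1$ to Alice's tables and a function $F_2$ to Bob's. Both are convex, $1$-Lipschitz, and at most $2$ in absolute value on $\Omega$. We require that $\min_\Omega(F_1+F_2)$ be at most $0$ if the true path ends at $\one$, and at least $\gamma$ if it ends at $\zero$.

\begin{lemma}\label{lem:red}
If there is a $\gamma$-gap instance of length $k\le dL$ with $\gamma\ge9\epsilon$, then $T+1\ge k$.
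\end{lemma}
\begin{proof}
Alice simulates $\lfloor K/2\rfloor$ processors holding $F_1$, and Bob simulates as many holding $F_2$. If $K$ is odd, the last processor holds zero. Then $f=c(F_1+F_2)$ with $c\ge1/3$. When the protocol succeeds, $(F_1+F_2)(\hat w)$ is at most $3\epsilon$ if $p_k=\one$ and at least $9\epsilon$ if $p_k=\zero$. In one more round, with $O(L)$ bits, the players announce $F_1(\hat w)$ and $F_2(\hat w)$ to within $\epsilon$. They thus find $p_k$ with probability at least $2/3$.

If $T+1\le k-1$, they have sent $N=O(bdL)$ bits. For $C_0$ large enough, $k\sqrt{(N+k\lambda)/2^\lambda}<1/6$. This contradicts Lemma~\ref{lem:pc}.
\end{proof}

\subsection*{Moderate accuracy}

\begin{lemma}\label{lem:low}
For admissible $m$, there is a $\gamma$-gap instance of length $k=m^s$ with $\gamma=1/(16k\lambda^{s+1})$.
\end{lemma}
\begin{proof}
Use Theorem~\ref{thm:fork} with $h=s$, and let $\rho^2=2k\lambda^{s+1}P$. Write $w=(w_1,\dots,w_k)$, with one block for each $x_t$. The blocks fit in $\R^d$ by \eqref{adm}. Put $n_t(w,q)=\rho\ip{w_t}{y_t(q)}$ and
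\[
g_0(w)=\max_{q:\,q_0=q_k=\zero}\Big(\frac P4-\sum_{t=1}^kn_t(w,q)\Big)_+,\qquad
g_t(w)=\max_{q:\,q_t=\pi_t(q_{t-1})}\big(n_t(w,q)\big)_+ .
\]
With sums over $1\le t\le k$, define
\[
F_1=\frac1{2\rho^2}\Big(g_0+\sum_{t\text{ odd}}g_t\Big),\qquad
F_2=\frac1{2\rho^2}\sum_{t\text{ even}}g_t .
\]
The function $g_0$ is $\rho^2$-Lipschitz. For $t\ge1$, the functions $g_t$ are $(\rho^2/\sqrt k)$-Lipschitz and depend on disjoint blocks. Hence $F_1,F_2$ are convex and $1$-Lipschitz. Their values at the origin lie in $[0,1]$.

Let $p$ be the true path. If $p_k=\one$, take $w=(x_1(p),\dots,x_k(p))/\rho\in\Omega$. Then $g_0(w)=0$ by (c). A path $q$ that obeys $\pi_t$ cannot fork from $p$ at $t$, so $g_t(w)=0$ by (a).

If $p_k=\zero$, then $q=p$ is allowed in every maximum. So $\sum_{t=0}^kg_t\ge P/4$ everywhere, and $F_1+F_2\ge P/(8\rho^2)=\gamma$.
\end{proof}

\subsection*{High accuracy}

To gain the factor $L$, we reuse the same coordinates at smaller and smaller scales. This requires a certificate that also separates distinct paths with the same end.

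\begin{lemma}\label{lem:all}
Let $m$ be admissible, $k=m^s$, and $U=(2d)^{s+1}$. There are maps $X,Y$ from paths of length $k$ to vectors in $\R^d$ of norm at most $U$, with $\ip{X(p)}{Y(p)}=0$, such that whenever $p_0=q_0$ and $p\ne q$,
\[
\ip{X(p)}{Y(q)}\ge1\ \text{ if $p,q$ have no odd fork},\qquad
\ip{X(p)}{Y(q)}\le-1\ \text{ if they have no even fork}.
\]
\end{lemma}
\begin{proof}
For each $0\le h\le s$, cut $[0,k]$ into intervals of length $m^h$ and apply Theorem~\ref{thm:fork} to the subpaths on each interval. This gives $N_t^h=\ip{x_t^h(p)}{y_t^h(q)}$ for $1\le t\le k$. Let $M_t=\sum_h(2k)^hN_t^h$. By (a), $M_t\le0$ unless $t$ is a fork. By (b), $M_t=0$ if $p=q$.

We claim that $\sum_tM_t\ge1$ if $p_0=q_0$ and $p\ne q$. Let $h$ be the largest height such that $p,q$ differ at some multiple of $m^h$. Greater heights contribute zero, by (b). At height $h$ we have $\sum_tN_t^h\ge P/8$. For $h=s$ this follows from (c). For $h<s$, group the intervals by their parent interval of length $m^{h+1}$, at whose endpoints the paths agree. If the paths agree at all endpoints within a group, the group contributes zero. Otherwise the group contains an interval to which (c) applies, and by (d) it contributes at least $P/4-m\lambda\theta\ge P/8$. At least one group is of the second kind.

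Each smaller height $h'$ has $\sum_tN_t^{h'}\ge-k\lambda\theta$, by (d). Since $\sum_{h'<h}(2k)^{h'}\le2(2k)^{h-1}$, we obtain
\[
\sum_tM_t\ge(2k)^h\,(P/8-\lambda\theta)\ge1 .
\]

Let $X(p)$ be the concatenation of all $x_t^h(p)$, and $Y(q)$ that of all $(-1)^t(2k)^hy_t^h(q)$. The dimension is at most $4k^2(2\lambda)^{s+1}P^2\le d$. Also $2(s+1)k\lambda^{s+1}P\le d$, so both norms are at most $(2k)^s\sqrt d\le U$. The two inequalities follow from
\[
\ip{X(p)}{Y(q)}=\sum_tM_t-2\sum_{t\text{ odd}}M_t=-\sum_tM_t+2\sum_{t\text{ even}}M_t.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:high}
Let $m$ be admissible, $k=m^s$, and $\delta=1/(16U^2)$. For every integer $J\ge1$, there is a $\gamma$-gap instance of length $kJ$ with $\gamma=\delta^{3J}/2$.
\end{lemma}
\begin{proof}
All paths in this proof have length $kJ$ and start at $\zero$. Write $q^j=(q_{(j-1)k},\dots,q_{jk})$ for the $j$th segment of $q$. Since $k$ is even, the parity of an index is the same in a segment as in the whole path. Define
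\[
c_j(q)=\sum_{i=1}^j\delta^iX(q^i),\qquad
\ell_q(w)=\sum_{j=1}^J\delta^{2j}\ip{Y(q^j)}{w-c_{j-1}(q)} .
\]
Then $c_j(q)\in\Omega$, and the affine function $\ell_q$ is $1$-Lipschitz with $|\ell_q|\le1$ on $\Omega$.

Let $p\ne q$, let $i$ be the first segment in which they differ, and put $w=c_J(p)$. The segments $p^i,q^i$ have the same start. We compare $\ell_q(w)$ and $\ell_p(w)$ term by term.
\begin{itemize}
\item The terms with $j<i$ are identical.
\item We have $c_{i-1}(q)=c_{i-1}(p)$ and $\|w-c_{i-1}(p)-\delta^iX(p^i)\|\le2U\delta^{i+1}$. As $\ip{X(p^i)}{Y(p^i)}=0$, the terms with $j=i$ differ by $\delta^{3i}\ip{X(p^i)}{Y(q^i)}$, up to an error of at most $4U^2\delta^{3i+1}$.
\item For $j>i$, both $c_{j-1}(p)$ and $c_{j-1}(q)$ are within $4U\delta^i$ of $w$. These terms contribute at most $16U^2\delta^{3i+2}$ in absolute value.
\end{itemize}
The total error is at most $\delta^{3i}/2$. By Lemma~\ref{lem:all},
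\begin{equation}\label{sign}
\ell_q(c_J(p))-\ell_p(c_J(p))\ 
\begin{cases}
\ge\gamma&\text{if $p,q$ both obey all odd tables},\\
\le-\gamma&\text{if $p,q$ both obey all even tables}.
\end{cases}
\end{equation}

Now set
\[
F_1(w)=\max_{q\text{ obeys the odd tables}}\big(\gamma\,\ind{q_{kJ}=\zero}-\ell_q(w)\big),\qquad
F_2(w)=\max_{q\text{ obeys the even tables}}\ell_q(w).
\]
The true path $p$ is allowed in both maxima, so $F_1+F_2\ge\gamma\,\ind{p_{kJ}=\zero}$ everywhere. By \eqref{sign}, $p$ attains both maxima at $w=c_J(p)$, so equality holds there.
\end{proof}

\subsection*{Combining the bounds}

Apply Lemmas~\ref{lem:red} and~\ref{lem:low} with the largest power of two $m\in[2,m_*]$ such that $144m^s\lambda^{s+1}\epsilon\le1$. This gives
\begin{equation}\label{lowbound}
T+1\ \ge\ \min\Big\{k_*,\ \frac1{144\cdot2^s\lambda^{s+1}\epsilon}\Big\}.
\end{equation}
If no such $m$ exists, the right side is less than $1$, and \eqref{lowbound} holds trivially.

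Note that $\log(1/\delta)=O(s\log d)=O(s\lambda)$. If $\delta^3<18\epsilon$, then $L=O(s\lambda)$, and the theorem follows from \eqref{kstar} and \eqref{lowbound}. Otherwise, let $J\ge1$ be the largest integer with $\delta^{3J}\ge18\epsilon$. Then $J\le L=O(Js\lambda)$. Lemmas~\ref{lem:red} and~\ref{lem:high}, with $m=m_*$, give
\[
T+1\ \ge\ k_*J\ \ge\ HL\,(s\lambda)^{-O(s)} .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lp} (Round and Pass Lower Bound for Linear Programs)}\label{app:lp}

Choose $m=m_*$ and $k=k_*$ as in Appendix~\ref{app:convex}, and use the tree of height $s$. It has at most $2k$ nodes. Give $w$ one block of coordinates for each node $v$ and each of $G_v,A_v,R_v,S_v$, of the dimension in Lemma~\ref{lem:rank}. These blocks fit in $\R^d$ by \eqref{adm}.

For a path $q$, let $S_v(w,q)$ be the inner product of the corresponding block of $w$ with the vector that Lemma~\ref{lem:rank} assigns to $q$. Define $G_v(w,q)$, $A_v(w,q)$, and $R_v(w,q)$ in the same way. These are linear forms in $w$. For every path $p$, there is $w(p)\in\{0,1\}^d$ at which all these forms take the values of Definition~\ref{def:kernels}.

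The linear program has three families of constraints.
\begin{enumerate}
\item For every path $q$, the inequalities \eqref{I1}--\eqref{I4}, with \eqref{I4} multiplied by the positive integer $P/m$.
\item For every $q$ with $q_0=q_k=\zero$, the inequalities $S_{\mathrm{root}}(w,q)\ge P$ and $A_{\mathrm{root}}(w,q)\le1$.
\item For every $t$ and every $q$ with $q_t=\pi_t(q_{t-1})$, the inequality $S_t(w,q)\le\kappa A_t(w,q)$.
\end{enumerate}
Bob holds the third family for even $t$, and Alice holds all other constraints. All numbers are integers of absolute value at most $\kappa P\le d$. Each constraint depends on $q$ only through its pointers at the endpoints of one node and of that node's ancestors. For \eqref{I4}, this is because $G_{vj}$ does not involve the endpoints of $vj$. There are thus $n=O(k\,2^{\lambda(2s+2)})=(bd)^{O(s)}$ distinct constraints.

Let $p$ be the true path, and suppose that $p_k=\one$. Then $w(p)$ satisfies the first family by Lemma~\ref{lem:local}. It satisfies the second because the root is matched and $\Ham(\one,\zero)=1$. It satisfies the third by \eqref{I5}.

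Suppose instead that $p_k=\zero$, and that some $w\in\R^d$ violates no constraint by more than $\xi=1/d\le1/(10k)$. The path $q=p$ is allowed in all three families. By Lemma~\ref{lem:sum},
\[
k\xi\ \ge\ \sum_t\big(S_t(w,p)-\kappa A_t(w,p)\big)\ \ge\ \frac{P-\xi}2-\theta(1+\xi)-6k\theta\xi\ \ge\ \frac P2-2\theta\ >\ 1,
\]
which is a contradiction.

A protocol for gap feasibility therefore finds $p_k$ with probability at least $2/3$. With at most $k-1$ rounds it would send at most $bd$ bits, contradicting Lemma~\ref{lem:pc} for large $C_0$. So it needs at least $k$ rounds.

Finally, run a streaming algorithm on Alice's constraints followed by Bob's. The players simulate each pass in two rounds by sending the memory state, so at least $k/2$ passes are needed. The theorem follows from \eqref{kstar}.\qed

\section{Proof of Lemma~\ref{lem:pc} (Pointer Chasing)}\label{app:pc}

Fix the shared randomness, and add empty rounds so that there are exactly $k-1$. Let $Z_t$ consist of the messages of the first $t$ rounds together with $p_1,\dots,p_t$. These items can be ordered so that each is a function of the earlier ones and of one player's input. Hence the two inputs are independent given $Z_t$.

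Let $e_t$ be the expected total variation distance between the law of $p_{t+1}$ given $Z_t$ and the uniform law on the codomain of $\pi_{t+1}$. Then $e_0=0$.

Fix $1\le t\le k-1$. Suppose that Alice holds $\pi_t$; the other case is symmetric. Let $W$ consist of $Z_{t-1}$ and Bob's message in round $t$. Given $W$, the inputs are still independent, and Alice's input has the same law as it has given $Z_{t-1}$. The rest of $Z_t$, namely $p_t$ and Alice's message, is determined by $W$ and her input. So $\pi_{t+1}$ has the same law given $Z_t$ as given $W$.

Let $\Delta_W(a)\in[0,1]$ be the distance from uniform of $\pi_{t+1}(a)$ given $W$. By the preceding observations,
\[
e_t=\E\,\Delta_W(p_t)\le e_{t-1}+2^{-\lambda}\sum_{a\in\Sigma}\E\,\Delta_W(a).
\]
The entries of $\pi_{t+1}$ are independent, so their mutual informations with $W$ satisfy
\[
\sum_aI(\pi_{t+1}(a);W)\le I(\pi_{t+1};W)\le N+k\lambda .
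\]
By the inequalities of Pinsker and Jensen, $e_t\le e_{t-1}+\sqrt{(N+k\lambda)/2^\lambda}$. The output is a function of $Z_{k-1}$, so it equals $p_k$ with probability at most $1/2+e_{k-1}$.\qed

\section{Proof of Proposition~\ref{prop:upper} (Upper Bounds)}\label{app:upper}

For the first protocol, the processors replace $f_i$ by the envelope \eqref{moreau}, whose gradient has norm at most $1$. On a $\beta$-smooth convex function over $\Omega$, Nesterov's method with gradient errors of norm at most $\zeta$ has error $O(\beta/T^2+\zeta)$ after $T$ steps \citep{dAsp}. Take $\beta=1/\epsilon$ and let $\zeta$ be a small multiple of $\epsilon$. Then $O(1/\epsilon)$ rounds with $O(\log(d/\epsilon))$ bits per coordinate suffice.

For the second protocol, normalize $f_i(0)=0$. Every convex body in $\R^{d+1}$ has a self-concordant barrier with parameter $O(d)$ \citep{NN}. Processor $i$ takes such a barrier $\phi_i$ for
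\[
\{(w,t):\|w\|\le1,\ f_i(w)\le t\le3\}.
\]
With $z=(w,t_1,\dots,t_K)$, the function $\phi(z)=\sum_i\phi_i(w,t_i)$ is a barrier with parameter $\nu=O(Kd)$. Its domain has diameter $D\le5\sqrt K$ and contains the open unit ball around $z_0=(0,2,\dots,2)$.

The two-stage short-step method \citep[Section~4.2]{Nes}, started at $z_0$, minimizes $\frac1K\sum_it_i$ to accuracy $\epsilon$ in $O(\sqrt\nu\log(Kd/\epsilon))$ Newton steps. Each step is applied to a function $\phi+\ip c\cdot$ with $\|c\|\le\mathrm{poly}(Kd/\epsilon)$, at a point $z$ with Newton decrement at most $1/4$. Since Newton's method converges quadratically, each step tolerates a small constant error in the local norm $\|\cdot\|_z$. A step requires only the gradients and Hessians of the $\phi_i$ at $z$, so it takes one round.

It remains to bound the precision. Let $\|y-z_0\|\le1/2$. The barrier inequality $\ip{\nabla\phi(y)}{y'-y}\le\nu$, valid for all $y'$ in the domain, gives $\|\nabla\phi(y)\|\le2\nu$. By self-concordance and the bound on the decrement,
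\[
\|z-y\|_z-1\ \le\ \ip{\nabla\phi(z)-\nabla\phi(y)}{z-y}\ \le\ \tfrac14\|z-y\|_z+(\|c\|+2\nu)D .
\]
As this holds for all such $y$, we have $\nabla^2\phi(z)\preceq\mathrm{poly}(Kd/\epsilon)\,I$. The Hessian and gradient of each $\phi_i$ are then polynomially bounded as well. The Dikin ellipsoid lies in the domain, so $\nabla^2\phi(z)\succeq D^{-2}I$. Hence $O(\log(Kd/\epsilon))$ bits per entry determine each Newton step to the required accuracy.\qed

\end{document}
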